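# Survival and Dissolution of the Planted Eigenvector in Power Law Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a planted partition graph with power law degrees, the top of the adjacency spectrum belongs to the stars around high degree nodes. We determine what becomes of the eigenvector that describes the partition. Suppose the degrees have tail index $\alpha>2$, and the average degree is of order $\rho$, polynomial in $n$. The answer changes at $\rho=n^{1/(2\alpha-2)}$.

Above this threshold the planted vector survives as a single interior eigenvector, although the noise is polynomially larger than the signal in norm. Below it, every eigenvector is asymptotically orthogonal to the planted vector, whose mass spreads over a spectral window of width $\rho^{3-\alpha}$. For $\alpha<4$ the limiting profile is a Cauchy distribution with an explicit width.

## 1. Introduction

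Spectral methods look for the structure of a network in its leading eigenvectors, and heavy tailed degrees interfere with this. Mihail and Papadimitriou [15] showed that in a random power law graph the leading eigenvalues come from the stars around the nodes of largest degree. Dasgupta, Hopcroft and McSherry [9] added a latent partition to the model. They proved that it can be recovered after each entry of the adjacency matrix is divided by the geometric mean of the two degrees.

This leaves a question about the matrix they set aside. Its expectation has an eigenvector that describes the partition, and the stars have displaced that eigenvector from the top of the spectrum. Is it still present further down, or has it been destroyed?

We show that both outcomes occur, and we locate the boundary between them up to constant factors. For example, take $\alpha=3$. The stars overtake the planted eigenvalue when the average degree falls below $n^{1/3}$. The planted eigenvector nevertheless stays intact until the average degree reaches $n^{1/4}$, by which point about $n^{1/4}$ eigenvalues lie above it.

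### 1.1. The Resonance

A heuristic predicts the threshold. The planted eigenvalue $\lambda$ has order $\rho$, and a star of degree $\lambda^2$ has the same eigenvalue. There are $N\asymp n\rho^{-\alpha}$ nodes of at least this degree, so star eigenvalues near $\lambda$ are about $\rho/N$ apart. The adjacency matrix couples each such star to the planted vector with strength about $\rho^2/\sqrt n$. The planted vector should survive when the coupling is smaller than the spacing, that is, when $n\rho^{2-2\alpha}$ is small.

At the threshold the spacing is $\rho^{3-\alpha}$, which can be tiny, and this causes two difficulties. The stars interact with one another, sometimes through an edge between their centers. Also, degrees are integers, so it is not clear that the eigenvalues are spread out on so fine a scale. Most of the proof deals with these two points.

### 1.2. Related Work

Chung, Lu and Vu [8] identified when the largest eigenvalue of a power law graph comes from a star. Nadakuditi and Newman [16] computed the shape of such eigenvectors. Buc-d'Alché and Knowles [7] recently proved semilocalization near the spectral edges for inhomogeneous graphs of small mean degree. These works do not follow the eigenvectors of the expected matrix after the stars overtake them.

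Guarantees for the unnormalized adjacency matrix with skewed degrees include those of Lei and Rinaldo [13], Jin [12], and, most recently, Liu, Wang and Wang [14]. They concern leading eigenvectors and require the planted eigenvalue to exceed the noise norm, which is at least about the square root of the maximum degree. That condition fails by a polynomial factor throughout our range. Non-leading eigenvectors are used in [4] for geometric graphs, where the competing eigenvalues come from the geometry. Normalized methods recover the partition at far lower densities [9, 11]; our subject is the spectrum of the raw matrix.

The heuristic of Section 1.1, and the Cauchy profile, are classical in the physics of one level coupled to many others [6, 10]. We borrow the leave-one-out method from [1]. The appendix combines Bernoulli decompositions [2] with an idea of Alt, Ducatez and Knowles [3], who propagate anticoncentration along the resolvent recursion of a tree.

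### 1.3. The Model

We use the symmetric extended planted partition model of [9], with random scalars. Fix $\alpha>2$, a positive probability vector $\pi$ on $k\ge1$ parts, and a symmetric $k\times k$ matrix $B$ with positive entries and $\sum_jB_{ij}\pi_j=1$ for all $i$.

Each node $u$ receives a part $\psi(u)\sim\pi$ and a scalar $d_u=\min(Z_u,d_{\max})$, where $\Pr[Z_u>t]=t^{-\alpha}$ for $t\ge1$. All these choices are independent. Distinct nodes are then joined independently with probability
$$M_{uv}=\frac{\rho}{n}\,d_uB_{\psi(u)\psi(v)}d_v ,$$
and $\widehat M$ is the adjacency matrix. The degrees follow a power law with exponent $\alpha+1$. For some fixed $\delta>0$ we assume
$$\rho\ge n^{\delta},\qquad n^{\delta}\rho\le d_{\max}\le\min\{n^{1/\alpha},\,n^{-\delta}\sqrt{n/\rho}\}.\tag{1}$$
The lower bound on $d_{\max}$ says that stars dominate the spectrum. The upper bounds are the natural size of the largest scalar and the condition that keeps $M_{uv}$ small. Every $\rho=n^a$ with $0<a<\min(1/\alpha,1/3)$ is allowed, and (1) implies $\rho^3\le n^{1-4\delta}$.

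Let $m_1=\alpha/(\alpha-1)$ and $m_2=\alpha/(\alpha-2)$ be the first two moments of $Z_u$. Fix a simple eigenvalue $\theta>0$ of $P=B\,\mathrm{diag}(\pi)$, with eigenvector $\phi$ normalized by $\sum_i\pi_i\phi(i)^2=1$. The *planted vector* $f$ is the unit vector proportional to $(d_u\phi(\psi(u)))_u$. Set
$$\lambda=m_2\theta\rho,\qquad d_*=\frac{\lambda^2}{m_1\rho},\qquad N=nd_*^{-\alpha},\qquad \Gamma=\pi(\alpha-2)\lambda d_*^{2-\alpha},\qquad Q=n\rho^{2-2\alpha},$$
where $\pi$ in $\Gamma$ is the circle constant. A node with scalar $d_*\asymp\rho$ has degree about $\lambda^2$.

**Notation:** Positive constants $c,C$ may change from line to line. We write $|x|$ for the Euclidean norm and $\|X\|$ for the operator norm. "With high probability" (w.h.p.) means $1-o(1)$, and "with overwhelming probability" (w.o.p.) means $1-n^{-\omega(1)}$.

### 1.4. Statement of Results

Let $\mu=\sum_j\langle f,x_j\rangle^2\delta_{\lambda_j}$, where the $x_j$ are orthonormal eigenvectors of $\widehat M$ with eigenvalues $\lambda_j$.

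**Theorem 1** *Assume (1).*

*(a) If $\rho\gg n^{1/(2\alpha-2)}$, that is, $Q\to0$, then w.h.p. one unit eigenvector $x$ satisfies $|x-f|=o(1)$. Its eigenvalue is $(1+o(1))\lambda$, and $(1+o(1))N$ eigenvalues lie above it.*

*(b) If $Q\to\infty$, then w.h.p. every unit eigenvector satisfies $\langle x,f\rangle=o(1)$. More precisely, there are a constant $C$ and a random center $E_*=(1+o(1))\lambda$ such that for each fixed $s>0$, w.h.p.*
$$\sup_E\mu([E,E+s\Gamma])\le Cs,\qquad \mu([E_*-s\Gamma,E_*+s\Gamma])\ge1-C/s .$$

*(c) If $Q\to\infty$ and $\alpha<4$, the image of $\mu$ under $E\mapsto(E-E_*)/\Gamma$ converges weakly, in probability, to the standard Cauchy distribution.*

Both regimes occur under (1) when $\alpha>5/2$. For smaller $\alpha$, only dissolution occurs. With $k=1$, the theorem describes the degree vector of a power law graph without latent structure.

Above the threshold, the surviving eigenvectors can be recognized without knowing the partition.

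**Corollary 2** *Suppose $Q\to0$ and $P$ has $k$ distinct positive eigenvalues, and fix a small $c>0$. Among the unit eigenvectors of $\widehat M$ with eigenvalue at least $c\rho$, take the $k$ of largest $\ell_1$ norm as the columns of a matrix, and normalize its rows. W.h.p. there are $k$ orthonormal vectors, one for each part, such that all but $o(n)$ rows are within $o(1)$ of the vector of their part.*

### 1.5. Paper Outline

Section 2.1 reduces these results to estimates on one analytic function, and Section 2.2 proves the estimates. Section 3 discusses what remains open. One lemma is proved in the appendix.

## 2. Reduction and Proof

We use the Davis–Kahan, Berry–Esseen and McDiarmid theorems in their textbook forms, and two forms of Bernstein's inequality. First, if $S$ is a sum of independent variables, each within $K$ of its mean, then w.o.p.
$$|S-\mathbb ES|\le\sqrt{\operatorname{Var}S}\,\log n+K\log^2n .\tag{2}$$
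Second, a graph with independent edges and expected degrees at most $\Delta$, where $\Delta\ge\log n$, is w.h.p. within $C\sqrt{\Delta\log n}$ of its expectation in operator norm [17].

Put $\beta=\frac12\min(\alpha-2,1)$. Let $\kappa>0$ be sufficiently small in terms of $\alpha$, and set
$$\varepsilon=\rho^{-\kappa/5},\qquad \eta=\Gamma\max(1,Q^{-1/2}).$$
We write $X\prec Y$ for $X=O(\rho^{C\kappa}Y)$ with $C$ depending only on $\alpha$. The definitions give
$$\Gamma\asymp N\rho^3/n\le C\rho^{1-2\beta},\qquad Q\asymp\Gamma N/\rho,\qquad \Gamma^2/Q\asymp\rho^4/n,\qquad \eta\le C\rho^{1-\beta}.\tag{3}$$

Call $u$ *light* if $d_u\le\rho^{1-\kappa}$, and a *hub* otherwise. Let $T$ and $H$ be the two sets. Let $A$ be the block of $\widehat M$ on $T$, and let $d=(d_u)_{u\in T}$.

**Lemma 3** *W.h.p. $|H|=(1+o(1))n\rho^{-(1-\kappa)\alpha}$, and*
$$\frac1n\sum_{u\in T,\ \psi(u)=i}d_u^j=\pi_im_j+O(\varepsilon^2)\qquad(j=1,2).\tag{4}$$
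*The matrix $A$ has at most $k$ outlier eigenvalues, of modulus $\asymp\rho$, and its other eigenvalues have modulus at most $\varepsilon^2\rho$. One outlier $\lambda_0=\lambda+O(\varepsilon^2\rho)$ is at distance at least $c\rho$ from the rest of the spectrum. Its unit eigenvector $y$ is within $O(\varepsilon^2)$ of $(d_u\phi(\psi(u))/\sqrt{m_2n})_{u\in T}$, and $|y-f|=o(1)$.*

**Proof:** The first two claims follow from Chebyshev's inequality. By (4), the block of $M$ on $T$ has the nonzero eigenvalues of $\rho B\,\mathrm{diag}(m_2\pi_i+O(\varepsilon^2))$. It differs from $A$ by at most $C\sqrt{\rho^{2-\kappa}\log n}\le\varepsilon^2\rho$ in norm. Apply Weyl's inequality and Davis–Kahan. Finally, $\mathbb E\sum_{h\in H}d_h^2=o(n)$. □

### 2.1. Our Reduction

The *light data* are the set $T$ with its scalars, parts and internal edges. We condition on light data with the typical properties given in Lemmas 3, 5 and 7. Let $a_h\in\{0,1\}^T$ indicate the light neighbors of a hub $h$. The triples $(d_h,\psi(h),a_h)$ are then independent and identically distributed.

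Let $R(z)$ equal $(z-A)^{-1}$ on $y^\perp$ and zero on $y$. For hubs $h\ne g$, define
$$b_h=a_h^Ty,\qquad \Delta_h(z)=z-a_h^TR(z)a_h,\qquad V_{hg}(z)=\widehat M_{hg}+a_h^TR(z)a_g .$$
Set $V_{hh}=0$ and $K=\mathrm{diag}(\Delta_h)-V$.

Let $\widehat M^\perp$ be the compression of $\widehat M$ to $y^\perp$. By the Schur complement formula, $K(z)^{-1}$ is the hub block of $(z-\widehat M^\perp)^{-1}$. Since $\widehat My=\lambda_0y+b$, a second application gives
$$y^T(z-\widehat M)^{-1}y=\frac1{z-\lambda_0-\Sigma(z)},\qquad \Sigma(z)=b^TK(z)^{-1}b .\tag{5}$$
In the upper half plane, $\operatorname{Im}\Delta_h\ge\operatorname{Im}z$ and $\|K^{-1}\|\le1/\operatorname{Im}z$. We compare $\Sigma$ with a sum of independent terms and with its mean:
$$\Sigma_0(z)=\sum_hb_h^2/\Delta_h(z),\qquad \sigma(z)=\mathbb E\,\Sigma_0(z).$$
Call $z=E+is\eta$ *admissible* if $s>0$ is fixed, $E$ is determined by the light data, and $|E-\lambda_0|\le2\varepsilon^2\rho$.

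**Theorem 4** *Let $z=E+is\eta$ be admissible.*

*(a) We have $|\sigma(z)|=o(\varepsilon^2\rho)$. For large $n$, $c\Gamma\le-\operatorname{Im}\sigma(z)\le C\Gamma$, with $c,C$ independent of $s$. If $\alpha<4$, then $-\operatorname{Im}\sigma(z)=(1+o(1))\Gamma$.*

*(b) If $Q\to0$ or $Q\to\infty$, then w.h.p. $\Sigma(z)=\sigma(z)+o(\eta)$.*

*(c) If $Q\to0$, then w.h.p. $\widehat M^\perp$ has no eigenvalue in $[E-\eta,E+\eta]$.*

*(d) W.h.p. $\widehat M^\perp$ has $(1+o(1))N$ eigenvalues above $E$.*

We prove this at the end of Section 2.2, and first deduce the main results.

**Proof of Theorem 1:** The spectral measures of $f$ and $y$ differ by $o(1)$ in total variation, so we may let $\mu$ be that of $y$. By Theorem 4(a) and continuity, some $E_*$ within $\varepsilon^2\rho$ of $\lambda_0$ satisfies
$$E_*=\lambda_0+\operatorname{Re}\sigma(E_*+i\eta).$$

Suppose $Q\to0$, so that $\Gamma=o(\eta)$. At $z=E_*+i\eta$, the denominator in (5) is $i\eta(1+o(1))$. Taking imaginary parts gives
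$$\int\frac{\eta^2}{(E-E_*)^2+\eta^2}\,d\mu(E)=1-o(1).$$
Hence $[E_*-\eta,E_*+\eta]$ has mass $1-o(1)$. By Theorem 4(c) and interlacing, it contains at most one eigenvalue of $\widehat M$, counted with multiplicity. Together with Theorem 4(d), this proves (a).

Suppose $Q\to\infty$, so that $\eta=\Gamma$. Fix a sequence of typical light data, and put
$$S_n(w)=\big(\lambda_0-E_*+\sigma(E_*+\Gamma w)\big)/\Gamma .$$
These functions map the upper half plane to the lower one, and $S_n(i)$ is bounded and purely imaginary. So every subsequence has a further subsequence converging to an analytic function $S$ with $c\le-\operatorname{Im}S\le C$. The bound on $\operatorname{Im}S$ gives $|S'(is)|\le C/s$, so $S(is)=O(\log s)$ for large $s$.

By (5) and Theorem 4(b), the Stieltjes transform of the rescaled measure converges in probability to $1/(w-S(w))$. This is the transform of a probability measure. Its density is bounded, because $|w-S(w)|\ge c$. Its mass outside $[-s,s]$ is at most
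$$2\Big(1+s\operatorname{Im}\frac1{is-S(is)}\Big)\le C/s .$$
The limiting distribution function is continuous, so the distribution functions converge uniformly. This proves (b). If $\alpha<4$, then $\operatorname{Im}S=-1$ everywhere, so $S=-i$, which proves (c). □

**Proof of Corollary 2:** Apply Theorem 1(a) to each eigenvalue of $P$. The $k$ survivors have $\ell_1$ norm at least $c\sqrt n$, and they are within $o(1)$ of the outlier eigenvectors of $A$.

Any other unit eigenvector $x$ is orthogonal to the survivors, so $|Ax_T|=o(\rho)$. If its eigenvalue is at least $c\rho$, the eigenvalue equation shows that $x$ has mass $o(1)$ on light nodes with no hub neighbor. The remaining nodes number $o(n)$, since $\mathbb E\sum_h\rho d_h\prec n\rho^{2-\alpha}$. Thus $|x|_1=o(\sqrt n)$, and the survivors are selected.

Up to column signs and an error $o(1)$ in Frobenius norm, row $u$ of their matrix is $d_u(\phi_1(\psi(u)),\dots,\phi_k(\psi(u)))/\sqrt{m_2n}$. These rows have length at least $c/\sqrt n$, and they are orthogonal for different parts. □

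### 2.2. Analysis

Call a hub *resonant* if $|d_h/d_*-1|\le\varepsilon$. Let $H_0$ be the set of resonant hubs, and let $H_1=H\setminus H_0$. Then
$$\mathbb E|H_0|=(2\alpha+o(1))\varepsilon N,\qquad \mathbb E\sum_{h}d_h\prec N\rho,\qquad \mathbb E\sum_hd_h^2\prec N\rho^2 .\tag{6}$$
Every variable whose expectation we take is polynomially bounded, so we may ignore events of probability $n^{-\omega(1)}$.

#### 2.2.1. Light Nodes and Stars

Let $\Pi$ be the projection onto the outlier eigenvectors of $A$. By Lemma 3, for real vectors $a$ and for $|z-\lambda|\le c\rho$,
$$a^TR(z)a=(1+O(\varepsilon^2))|a|^2/z+O(|\Pi a|^2/\rho).\tag{7}$$

**Lemma 5** *W.h.p. the light data have the following properties.*

*(i) $|\Pi e_u|\le\rho/\sqrt n$ for all $u\in T$.*

*(ii) There is a symmetric matrix $\bar R$ with $|R_{uv}(z)|\le\bar R_{uv}$ for all $|z-\lambda|\le c\rho$. Every entry of $\bar Rd$ is at most $C$, and $d^T\bar Rd\le Cn/\rho$.*

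*(iii) Uniformly in $u\in T$ and real $|E-\lambda|\le c\rho$, we have $R_{uu}(E)=1/E+(1+o(1))m_1\rho d_u/E^3$.*

**Proof:** (i) Let $A_u$ be $A$ with row and column $u$ set to zero. Since $\|A-A_u\|=|Ae_u|\le\varepsilon^2\rho$, it has the same number of outliers. Let $\Pi_u$ project onto them, and put $\chi=\max_u\|\Pi-\Pi_u\|$. As $\Pi_ue_u=0$, we have $|\Pi e_u|\le\chi$, and hence $|\Pi_ue_v|\le2\chi$ for all $u,v$. Davis–Kahan gives
$$\|\Pi-\Pi_u\|\le C\|(A-A_u)\Pi_u\|/\rho=C|\Pi_uAe_u|/\rho .$$
Given the scalars and parts, $Ae_u$ is independent of $\Pi_u$. So (2) yields $|\Pi_uAe_u|\le C\rho^{2-\kappa}/\sqrt n+C\chi\log^2n$. It follows that $\chi\le C\rho^{1-\kappa}/\sqrt n$.

(ii) Let $L$ be a large constant. The matrix $R(z)-\sum_{t<L}z^{-t-1}A^t$ has norm at most $C/\rho$ on the range of $\Pi$, and at most $1/(\rho n)$ on its complement. With $\bar y_u=|\Pi e_u|+n^{-1/2}$, we may therefore take
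$$\bar R=C\sum_{t<L}\rho^{-t-1}A^t+C\rho^{-1}\bar y\bar y^T .$$
By (2), $Ad\le C\rho d$ entrywise. Also $|\bar y|\le C$ and $|d|\le C\sqrt n$. These facts and (i) give both bounds.

(iii) Since $A_{uu}=0$, we have $R_{uu}=1/E+(Ae_u)^TR(Ae_u)/E^2+O(y_u^2/\rho)$. Apply (7) and (i), using $|Ae_u|^2=(1+o(1))m_1\rho d_u$ and $\rho^3=o(n)$. □

For $h\ne g$, put $\bar V_{hg}=\widehat M_{hg}+a_h^T\bar Ra_g$, and set $\bar V_{hh}=0$. Then $|V_{hg}|\le\bar V_{hg}$.

**Lemma 6** *W.o.p. every hub satisfies*
$$b_h=\frac{\lambda d_h}{\sqrt{m_2n}}\big(\phi(\psi(h))+O(\varepsilon^2)\big),\qquad d^T\bar Ra_h\le Cd_h .\tag{8}$$
*For all $z=\lambda+O(\varepsilon^2\rho)$ it also satisfies $|\Delta_h'(z)|\le C(1+d_h/\rho)$, and*
$$\Delta_h'(z)=2+O(\varepsilon)\ \text{ if }h\in H_0,\qquad |\Delta_h(z)|\ge c\varepsilon(\rho+d_h)\ \text{ if }h\in H_1.\tag{9}$$
*Moreover, w.h.p.*
$$\sum_g\bar V_{hg}\le\rho^{-\beta}d_h\quad\text{for all hubs }h.\tag{10}$$

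**Proof:** Condition on the scalars and parts of the hubs. Inequality (2) with Lemmas 3 and 5 gives (8). It also gives $|\Pi a_h|\le C\rho d_h/\sqrt n$ and $|a_h|^2=(1+O(\varepsilon^2))m_1\rho d_h$. By (7), on the disc $|z-\lambda|\le c\rho$,
$$\Delta_h(z)=z-\frac{\lambda^2d_h}{zd_*}+O(\varepsilon^2d_h).\tag{11}$$
The claims about $\Delta_h$ follow, using Cauchy's estimate for the derivative.

For (10), Markov's inequality gives $\tau:=\frac\rho n\sum_gd_g\prec\rho^{-2\beta}$ w.h.p. By (2), $w=\sum_{g\ne h}a_g$ is entrywise at most $Cd\log^2n$, so the entries of $\bar Rw$ are at most $C\log^2n$. Given $w$, the left side of (10) is linear in the edges at $h$, and its mean is at most $C\tau d_h$ by (8). By (2), it is at most $C\tau d_h+C\log^4n\le\rho^{-\beta}d_h$. □

#### 2.2.2. The Distribution of a Resonant Level

The main part of $a_h^TR(E)a_h$ is
$$X_h=\sum_{u\in T}a_{hu}R_{uu}(E).$$
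All its coefficients are close to $1/E$, so $X_h$ could be concentrated near a lattice. The next lemma, proved in the appendix, excludes this on fine scales.

**Lemma 7** *W.h.p., for all $|E-\lambda|\le\varepsilon\rho$ and all $\rho^{3/2}\le t\le\sqrt n/\rho$,*
$$\frac1n\sum_{u\in T}\big(1-\cos tR_{uu}(E)\big)\ge c/\rho .$$
*Also, a constant fraction of the nodes have $d_u\le2$, and a constant fraction have $3\le d_u\le4$. If $\alpha\ge4$, then $\sum_Td_u^3\le Cn$ and $\sum_Td_u^4\le n\log^2n$.*

**Lemma 8** *Let $E=\lambda+O(\varepsilon^2\rho)$, and condition on $h\in H_0$ and on $\psi(h)$. Every interval $J$ of length at least $\eta/\log n$ satisfies $\Pr[X_h\in J]\le C|J|/(\varepsilon\rho)$. If also $J\subset\lambda[1-\varepsilon/2,1+\varepsilon/2]$, this probability is at least $c|J|/(\varepsilon\rho)$, and for $\alpha<4$ it is $(1+o(1))|J|/(2\varepsilon\lambda)$.*

**Proof:** The density of $d_h$ is $(1+o(1))/(2\varepsilon d_*)$ on its range. Given $d_h$, the mean of $X_h$ is $\ell d_h$, where $\ell=(1+O(\varepsilon^2))\lambda/d_*$ does not depend on $d_h$. Its variance is $1+O(\varepsilon)$, and its summands are $O(1/\rho)$.

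By Berry–Esseen, interval probabilities are Gaussian up to an error $O(1/\rho)$. For $|J|\le1$, inequality (2) shows that only a range of $d_h$ of length $O(\log n)$ matters. Integrating over $d_h$, we get for central $J$
$$\Pr[X_h\in J]=\frac{1+o(1)}{2\varepsilon\lambda}\Big(|J|+O\Big(\frac{\log n}\rho\Big)\Big).$$
The same upper bound holds for other $J$, and longer intervals follow by additivity. This proves the lemma if $\alpha<4$ or $n\le\rho^{5.9}$, since then $\eta\ge\rho^{-1+c}$ by (3).

Now let $\alpha\ge4$ and $n>\rho^{5.9}$. We first prove both bounds for $|J|=\rho^{-7/4}$. Replace each $a_{hu}$ by a Poisson variable with the same mean. Given $d_h$, this costs $O(\rho^4/n)=O(\rho^{-1.9})$ in total variation. The cost is negligible, because again only a range of $d_h$ of length $O(\log n)$ matters.

After this replacement, $X_h$ is a sum of $D$ independent copies of $R_{uu}$, where $u$ is drawn proportionally to $d_uB_{\psi(h)\psi(u)}$. W.o.p. $D\asymp\rho^2$. Averaging over $d_h$ gives $\Pr[D=j]\le C/(\varepsilon\rho^2)$, with a matching lower bound when $|j/\lambda^2-1|\le2\varepsilon/3$.

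By Lemmas 5(iii) and 7, a summand has mean $(1+O(\varepsilon^2))/\lambda$ and standard deviation $\asymp\rho^{-2}$. Its normalized third moment is $O(\log^2n)$, and it lies within $C\rho^{-1-\kappa}$ of its mean. Given $D=j$, the sum is therefore Gaussian up to an error $O(\log^2n/\rho)$. By (2), only $O(\log n)$ values of $j$ contribute to $J$.

These Gaussians have widths and spacings of order $1/\rho$, so their masses on $J$ add up to $\asymp\rho|J|=\rho^{-3/4}$. This dominates the errors, and gives both bounds at length $\rho^{-7/4}$.

To reach shorter intervals, note that by Lemma 7 the original variable satisfies
$$|\mathbb Ee^{itX_h}|\le\exp\Big(-\frac{c\rho^2}n\sum_u(1-\cos tR_{uu})\Big)\le e^{-c\rho}\qquad(\rho^{3/2}\le|t|\le\sqrt n/\rho).$$
Add to $X_h$ an independent variable $\zeta\rho/\sqrt n$, where $\zeta$ has a Schwartz density with Fourier support in $[-1,1]$. W.o.p. this displacement is negligible compared with both $\rho^{-7/4}$ and $\eta/\log n$.

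The density of the sum is uniformly within $n^{-\omega(1)}$ of a function $p$ with Fourier support in $[-\rho^{3/2},\rho^{3/2}]$. Bernstein's inequality for band-limited functions gives $\|p'\|_\infty\le\rho^{3/2}\|p\|_\infty$. Thus $p$ differs from its local averages at length $\rho^{-7/4}$ by at most $\rho^{-1/4}\|p\|_\infty$. It inherits both bounds pointwise, and the lemma follows. □

**Lemma 9** *Let $z=E+is\eta$ be admissible, and condition on $h\in H_0$ and on $\psi(h)$. Then*
$$\mathbb E|\Delta_h|^{-1}\le\frac{C\log n}{\varepsilon\rho},\qquad \mathbb E|\Delta_h|^{-2}\le\frac C{\varepsilon\rho s\eta},\qquad -\mathbb E\operatorname{Im}\Delta_h^{-1}\asymp\frac1{\varepsilon\rho},$$
*for large $n$, with constants independent of $s$. For $\alpha<4$, the last quantity is $(1+o(1))\pi/(2\varepsilon\lambda)$. The first bound also holds given $a_{hu}=1$, for any one $u\in T$.*

**Proof:** We have $|a_h^TR(E)a_h-X_h|\le Y:=\sum_{u\ne v}a_{hu}\bar R_{uv}a_{hv}$. Lemma 5(ii) gives $\mathbb EY\le C\rho^3/n$, even given one edge. Since $\rho^4/n\le C\eta^2$,
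$$\Pr[Y>\sqrt\varepsilon\,\eta]\le C\sqrt\varepsilon\cdot\frac{\eta}{\varepsilon\rho}.$$
As $|\Delta_h|\ge s\eta$, this event is negligible in all three expectations. Outside it, (9) gives
$$\Delta_h(z)=E-X_h+2is\eta+o(\eta).$$
Now integrate using Lemma 8.

Conditioning on $a_{hu}=1$ shifts $X_h$ by $R_{uu}$, and increases the probability of any event for the other variables by at most a constant factor. So the upper bound in Lemma 8 still applies. □

#### 2.2.3. Interaction Between Hubs

From here on, constants may depend on $s$. Give each hub a weight: $\omega_h=1$ on $H_0$ and $\omega_h=\rho^{-\beta/3}$ on $H_1$. Put $U_h=\sum_g\bar V_{hg}\omega_g$. The weights let us discount errors that fall on nonresonant hubs.

**Lemma 10** *For admissible $z$, w.h.p. $\Sigma(z)=\Sigma_0(z)+o(\Gamma)$. Moreover,*
$$\mathbb E\sum_{h\in H_0}U_h/|\Delta_h|\le C\varepsilon Q\log n .\tag{12}$$

**Proof:** We first bound four nonnegative sums, and then control $\Sigma-\Sigma_0$ by them.

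*Expectations.* Fix the triple of a hub $g$. The variable $\bar V_{hg}$ is linear in the edges at $h$, so we can condition on one edge at a time. Lemma 9 and (6), (8), (9) give
$$\mathbb E\Big[\sum_{h\in H_i}\frac{d_h\bar V_{hg}}{|\Delta_h|}\,\Big|\,g\Big]\le\frac{C\rho d_g}n\Lambda_i,\qquad \mathbb E\sum_{h\in H_i}\frac{d_h^2}{|\Delta_h|}\le C\Lambda_i,\tag{13}$$
where $\Lambda_0=N\rho\log n$ and $\Lambda_1\prec N\rho$.

Let $\bar b_h=\rho d_h/\sqrt n$, so that $|b_h|\le C\bar b_h$, and let $\zeta_h=\bar b_h/|\Delta_h|$. Define
$$W_i=\sum_{h\in H_i}\frac{\bar b_h^2U_h}{|\Delta_h|}\ \ (i=0,1),\qquad W_2=\sum_{h,g}\zeta_h\bar V_{hg}\zeta_g,\qquad W_3=\sum_g\sum_{h\ne h'}\zeta_h\bar V_{hg}\bar V_{gh'}\zeta_{h'} .$$
By (6), $\mathbb E\sum_g\omega_gd_g\le C\varepsilon N\rho$. So (13) and (3) give $\mathbb EW_0\le C\varepsilon\Gamma^2\log n$, which is equivalent to (12).

Given the triple of $h$, the mean of $U_h$ is $\prec d_h\Gamma/\rho$. With (9) and (6), this gives $\mathbb EW_1\prec\Gamma^2$. In $W_3$, the factors belonging to $h$ and $h'$ are independent given $g$. Hence (13) gives
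$$\mathbb EW_2\prec\frac{\rho^3}{n^2}(N\rho)^2\asymp\frac{\Gamma^2}\rho,\qquad \mathbb EW_3\prec\frac{\rho^4}{n^3}(N\rho)^2N\rho^2\asymp\frac{\Gamma^3}\rho .$$

*A weighted resolvent bound.* Assume (10), and let $D=\mathrm{diag}(d_h)$. By Cauchy–Schwarz, $\|D^{-1/2}VD^{-1/2}\|\le\rho^{-\beta}$. Index blocks by $H_0$ and $H_1$. From (9), $\|D^{1/2}K_{11}^{-1}D^{1/2}\|\le C/\varepsilon$, so
$$\|K_{11}^{-1}\|\prec1/\rho,\qquad \|V_{01}K_{11}^{-1}\|\prec\rho^{-\beta}.$$
For a vector $r=(r_0,r_1)$, put $r'=r_0+V_{01}K_{11}^{-1}r_1$. Block inversion gives $r^TK^{-1}r=r_1^TK_{11}^{-1}r_1+r'^T(K^{-1})_{00}r'$. Since $\|K^{-1}\|\le1/(s\eta)$ and $\eta\le C\rho^{1-\beta}$, we obtain
$$|r^TK^{-1}r|\le\frac C\eta\sum_g\omega_g^2|r_g|^2 .\tag{14}$$

*An approximate solution.* Call $h$ *bad* if $U_h>|\Delta_h|$. By (9) and (10), $U_h/|\Delta_h|\le\rho^{-\beta/2}$ on $H_1$, so all bad hubs are resonant. Set $\xi_h=0$ for bad $h$, and $\xi_h=b_h/\Delta_h$ otherwise. The residual is $r=b-K\xi=b\mathbf 1_{\rm bad}+V\xi$, and
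$$\Sigma=b^T\xi+\xi^TV\xi+r^TK^{-1}r .$$
We have $\sum_{\rm bad}b_h^2\le CW_0$, so $|b^T\xi-\Sigma_0|\le CW_0/\eta$. Next, $|\xi^TV\xi|\le CW_2$. Finally, expanding the square gives
$$\sum_g\omega_g^2|(V\xi)_g|^2\le\sum_h|\xi_h|^2U_h^2+CW_3\le C(W_0+\rho^{-\beta/2}W_1+W_3).$$
With (14), these estimates yield
$$|\Sigma-\Sigma_0|\le CW_2+C(W_0+\rho^{-\beta/2}W_1+W_3)/\eta .$$
Since $\eta\ge\Gamma$, the right side has expectation $o(\Gamma)$. Apply Markov's inequality. □

#### 2.2.4. Proof of Theorem 4

**Proof:** (a) By (13), $|\sigma|\prec\Gamma$, and hence $|\sigma|=o(\varepsilon^2\rho)$. Lemma 6 gives $\operatorname{Im}\Delta_h\le C\eta(1+d_h/\rho)$. So the contribution of $H_1$ to $-\operatorname{Im}\sigma$ is $\prec\Gamma\eta/\rho$, and hence $o(\Gamma)$. By (6), (8) and Lemma 9, the contribution of $H_0$ has order $\Gamma$, with constants independent of $s$. For $\alpha<4$, it is asymptotic to
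$$2\alpha\varepsilon N\cdot\frac{\lambda^2d_*^2}{m_2n}\cdot\frac\pi{2\varepsilon\lambda}=\Gamma .$$

(b) The terms of $\Sigma_0$ are independent. By Lemma 9, the hubs in $H_0$ contribute at most $C\Gamma\rho^4/(n\eta)$ to $\sum_h\mathbb E\,b_h^4/|\Delta_h|^2$. By (9), those in $H_1$ contribute $\prec\Gamma\rho^3/n$, which is smaller. Hence
$$\frac{\operatorname{Var}\Sigma_0}{\eta^2}\le\frac{C\Gamma^3}{Q\eta^3}=C\min(Q^{-1},Q^{1/2})\to0 .$$
Combine Chebyshev's inequality with Lemma 10.

(c) Take $s=1$. By Lemma 9 and (12), the expected number of $h\in H_0$ with $|\Delta_h(z)|\le\max(6\eta,2U_h)$ is at most
$$C\eta N/\rho+C\varepsilon Q\log n\le C\sqrt Q .$$
So w.h.p. there is no such hub. Then (9) gives $|\Delta_h(E')|>U_h$ for all $h\in H_0$ and all $|E'-E|\le\eta$. On $H_1$, (9) and (10) give $\omega_h|\Delta_h(E')|>U_h$. Thus $K(E')\,\mathrm{diag}(\omega_h)$ is strictly diagonally dominant, and $E'-\widehat M^\perp$ is invertible.

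(d) Inertia is additive under Schur complements. So the number of eigenvalues above $E$ is within $k$ of the number of negative eigenvalues of $K(E)$. Deleting $H_0$ changes the latter by at most $|H_0|=o(N)$. The remaining matrix is strictly diagonally dominant, so its inertia is that of its diagonal. By (11), the negative diagonal entries are those with $d_h>(1+\varepsilon)d_*$. W.h.p. there are $(1+o(1))N$ of them. □

## 3. Extensions

We have not treated the critical window $Q\asymp1$. Lemma 10 still holds there, and it suggests a random limiting measure built from a Poisson process of star eigenvalues. For $\alpha\ge4$, we determine the width of the resonance only up to constants. The proof of Lemma 8 suggests that the exact answer depends periodically on the position of $E_*$, because degrees are integers.

Dissolution is a statement about inner products, the quantities that perturbation bounds control. It does not rule out information in the signs or in other nonlinear functions of an eigenvector.

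Finally, our proof needs a finite second moment and polynomial average degree. The first makes the interaction between hubs weak, and the second keeps the expansion in Lemma 5 of bounded length. Removing either would require a different argument.

## Appendix: Proof of Lemma 7

**Proof:** Here probabilities are over the light data. The claims about the scalars follow from the law of large numbers and Markov's inequality. For the main claim, first fix $E$ and $t$.

*Comparison with a tree.* Let $r$ be the largest integer with $\rho^r\le\sqrt n\,\rho^{-1/4}$. Then $1\le r\le C$ and $t\le\rho^{r+1/4}$. Explore $A$ to depth $r$ from a light node $u$, revealing the edges at all nodes of depth less than $r$. By Markov's inequality, w.h.p. the scalars at each depth $j\le r$ sum to at most $\rho^j\log n$.

We use the usual coupling with a Poisson branching process (see [5]). Expanding a node $v$ costs $O(\rho d_v\cdot\rho^r\log n/n)$ in total variation. This accounts for Poisson approximation, depletion of the unexplored nodes, and edges to nodes already found. The total cost is $O(\rho^{2r}\log^2n/n)=o(1)$.

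Since $B\pi=\mathbf 1$, the parts do not affect the shape of the resulting tree. It is a Galton–Watson tree with mixed Poisson offspring, of mean $(m_1+o(1))\rho d_v$ at $v$, where the light scalar $d_v$ is size-biased except at the root. Both offspring laws give mass at least $c/\rho$ to every integer in $[3\rho,4\rho]$. At a further cost $o(1)$, we condition them to be at most $3\rho^{2-\kappa}$.

On the tree, define
$$\gamma_v=\Big(E-\sum_{v'\text{ child of }v}\gamma_{v'}\Big)^{-1}\in[1/E,2/E].$$
Let $A_0$ be the adjacency matrix of the tree, and let $q=(E-A_0)^{-1}e_u$. Then $q_v$ is the product of the $\gamma$'s along the path from $u$ to $v$. So $q_u=\gamma_u$ and $|q|_1\le C\log n/\rho$. The restriction $q'$ of $q$ to depth $r$ satisfies $|q'|^2\le C\rho^{-r-2}\log n$.

We have $(E-A)q=e_u-w$, where $w=(A-A_0)q'$ vanishes at depths less than $r$ and $|w|\le C\rho|q'|$. Thus $Re_u=q-(y^Tq)y+Rw$. Using this identity twice gives
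$$R_{uu}=\gamma_u+w^Tq'+w^TRw-(y^Tq)(y_u+y^Tw).$$
By Lemma 5(i), the error terms total $O(\rho^{1/4}\log n/\sqrt n)$. Hence w.h.p.
$$t\,|R_{uu}-\gamma_u|=o(\rho^{-1/2}).\tag{15}$$

*Anticoncentration on the tree.* Say that a variable *splits at scale $s$* if it has the law of $Y+\xi W$, where $\xi$ is a fair sign independent of $(Y,W)$, $0\le W\le Cs$, and $\Pr[W\ge cs]\ge c$. We claim that the root value of a tree of depth $j\ge1$ splits at scale $\rho^{-e}$ for every
$$e\in[2,3]\cup[7/2,\,2j+1],$$
with constants depending on $j$. The second interval is empty when $j=1$.

For $1\le m\le\rho/3$, pair up a constant fraction of the integers in $[3\rho,4\rho]$ at distance $m$. With constant probability, a fair coin then decides whether the root has $m$ extra children. This changes its value by $\asymp m\rho^{-3}$, which gives $e\in[2,3]$.

Next, suppose the values of the children split at scale $s$, and let $1\le m\le\rho$. With constant probability the root has at least $m$ children. Write the first $m$ values as $Y_i+\xi_iW_i$. Given everything except these signs, $Z=\sum_i\xi_iW_i$ is symmetric. By the Paley–Zygmund and Chebyshev inequalities, $|Z|\asymp s\sqrt m$ with constant probability.

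On that event, reversing the sign of $Z$ changes the root value by $\asymp s\sqrt m/\rho^2$. Off that event, take $W=0$. So an exponent $e$ for the children gives all exponents in $[e+3/2,e+2]$ for the root. The claim follows by induction.

Since $\rho^{3/2}\le t\le\rho^{r+1/4}$, the claim supplies a splitting of $\gamma_u$ in which $tW\le1$ always, and $tW\ge c\rho^{-1/2}$ with constant probability. At least one of the two numbers $t(Y\pm W)$ is at distance at least $tW$ from $2\pi\mathbb Z$. With (15), this shows
$$\Pr[1-\cos tR_{uu}\ge c/\rho]\ge c .\tag{16}$$

*Concentration.* For a large constant $L$, let
$$F(x)=\frac{1-(x/E)^{2L}}{(E-x)\big(1+(x/E)^{2L}\big)},\qquad \Phi=\frac1n\sum_{u\in T}\big(1-\cos tF(A)_{uu}\big).$$
On the real line $|F|\le C/\rho$. On the event of Lemma 3, $F(A)-R(E)$ has trace norm at most $C/\rho$. So $\Phi$ differs from the average in the lemma by at most $Ct/(\rho n)=o(1/\rho)$. By (16), $\mathbb E\Phi\ge c/\rho$.

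Generate the graph from $n$ independent blocks. Block $v$ holds $d_v$, $\psi(v)$, and the uniform variables that decide its edges to earlier nodes. Changing one block changes one row and column of $A$, which we pad with zeros on $H$.

The function $F$ is a linear combination of $2L$ resolvents. Hence $F(A)$ changes by a matrix of rank at most $4L$ and norm at most $C/\rho$, and $\Phi$ changes by at most $Ct/(\rho n)$. McDiarmid's inequality gives
$$\Pr[\Phi<\mathbb E\Phi/2]\le e^{-cn/t^2}\le e^{-c\rho^2}.$$
Finally, $\Phi$ is Lipschitz in $(E,t)$ with a polynomial constant. A union bound over a grid of polynomial size completes the proof. □
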